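# Combinatorial Partial Monitoring with Linear Feedback and General Rewards: A Classification for Independent Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial partial monitoring with linear feedback, each action reveals a linear image of a random outcome vector. The existing theory requires expected rewards to depend only on the mean outcome. We remove this requirement for outcomes with independent coordinates and arbitrary laws on $[0,1]$. Rewards are known bounded Lipschitz functions of disjointly supported linear forms, which covers maxima, makespans and utilities of totals. For arbitrary real feedback matrices, we determine the minimax regret over $T$ steps, in the worst case over these functions. Every nontrivial structure has one of three kinds of rate:

$$\tilde\Theta\big(T^{2/(2+\tau)}\big),\qquad \Theta\big(T/(\log T)^{1-1/\kappa}\big),\qquad \Theta(T).$$

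Here $\tau\in[1,2]$ is given by fractional covering programs, and $\kappa\in\{2,3,\dots,\infty\}$ by entrywise powers of the observable vectors. Every rational $\tau$ and every $\kappa$ in these ranges occurs. A regret exponent below one requires an integer lattice condition that full rank does not imply. For example, a risk-averse platform that matches $N$ workers and sees the total of $s<N$ of them can achieve $\tilde O(T^{2/3})$ regret if $s$ divides $N$, and only $T^{1-o(1)}$ otherwise. The results are statistical, and the constants in the classification depend on the structure.

## 1. Introduction

A player in a partial monitoring game repeatedly selects an action, earns a reward that she may not see, and observes a signal. Her regret is the reward she loses relative to the best fixed action. The central question is how the signals determine the smallest achievable regret. For finite games the answer is a classification into four rates: $0$, $\sqrt T$, $T^{2/3}$ and $T$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019).

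Lin et al. (2014) extended the model to continuous outcomes, exponentially many actions and nonlinear rewards. The outcome is a vector $\mathbf v\in[0,1]^n$, and action $x$ reveals $M_x\mathbf v$. They obtained $\tilde O(T^{2/3})$ regret from a *global observer set*, a set of actions whose stacked matrices have full column rank. For this they assumed that each expected reward is a Lipschitz function of $\mathbb E[\mathbf v]$.

With continuous outcomes of unknown law, that assumption excludes most nonlinear rewards. Consider their crowdsourcing platform, which matches $N$ workers to tasks and learns only the combined performance of $s$ matched pairs. If the platform is paid for output only up to a quota, its expected reward depends on whole distributions. Chen et al. (2016) handle such rewards for independent outcomes when every played coordinate is revealed. This leaves the question of what can be learned from aggregated signals.

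In this paper we answer the question for independent outcomes and every finite family of feedback matrices. Linear forms of independent variables multiply characteristic functions. Recovering an unobserved law therefore means multiplying and dividing observed characteristic functions, and sometimes extracting roots. Root extraction leaves a phase undetermined. If no action reveals that phase, the regret is linear up to a logarithmic factor. If only costly actions reveal it, its price is the value of a covering program, and this value sets the regret exponent.

Our contributions are: (a) a classification of the minimax regret in the worst case over Lipschitz utilities, tight up to logarithms in the polynomial class and up to constants in the others; (b) examples realizing every rate in the classification; (c) an algorithm attaining these rates, together with a bound that depends on the size of a suitable observer set and not otherwise on the number of actions; and (d) a divisibility threshold for crowdsourcing that already holds for one fixed, monotone, concave utility.

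Section 2 reviews earlier work, and Section 3 defines the model and its invariants. Section 4 gives the algorithm and the main theorems. Section 5 treats crowdsourcing, and Section 6 lists open questions. All proofs are in the supplementary material after the references.

## 2. Related Work

Finite partial monitoring was formulated by Piccolboni & Schindelhauer (2001). Chaudhuri & Tewari (2016) improved the algorithm of Lin et al. (2014) under the same restriction to means. For linear rewards and finitely many actions, Kirschner et al. (2020; 2023) proved that the four classical rates persist. Di Gennaro et al. (2025) treat the adversarial version.

Lattimore (2022) characterized adversarial games with infinitely many outcomes by an information ratio, up to subpolynomial factors. He also constructed games with every exponent in $[1/2,1]$. That theory does not impose independence, and its precision does not separate $T/\log T$ from $T$. The decision-estimation coefficient (Foster et al., 2021) gives bounds for general model classes, but leaves a variational problem to be solved for each class. Our criteria are explicit in the matrices. As in the classification of feedback graphs (Alon et al., 2015), we fix the information structure and take the worst case over payoffs.

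Chen et al. (2016) obtained $O(\sqrt{T\log T})$ regret for monotone distribution-dependent rewards, with independent arms and semi-bandit feedback. Li & Deshpande (2011) expanded utilities into exponentials to solve the offline problem, and we use the same kind of expansion.

Recovering independent variables from linear forms is a classical subject (Kotlarski, 1967; Kagan et al., 1973; Székely & Rao, 2000). Entrywise powers of coefficients appear there. So do exponential polynomials, which come from Linnik's theory of identically distributed linear forms. Chen et al. (2007) prove identifiability results for network tomography and estimate by fitting characteristic functions, as we do. Prokhorov & Ushakov (2002) study the stability of convolution roots. Logarithmic rates are familiar in deconvolution (Fan, 1991; Gassiat et al., 2022). To our knowledge, the lattice criterion, the covering exponent and the sharp scale $(\log T)^{1-1/\kappa}$ for general matrices are new.

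## 3. Model and Definitions

Let $\mathcal P$ be the set of product laws on $[0,1]^n$, and let $\mathcal X$ be a finite action set. The environment fixes an unknown $p\in\mathcal P$. At each time $t=1,\dots,T$:

1. The environment draws a fresh outcome $\mathbf v(t)\sim p$.
2. The player selects $x(t)\in\mathcal X$ using her past feedback.
3. She earns $u_{x(t)}(A_{x(t)}\mathbf v(t))$ and observes only $M_{x(t)}\mathbf v(t)$.

The horizon, the real matrices $A_x,M_x$ and the utilities $u_x$ are known. Writing $\bar r(x,p)=\mathbb E_p\,u_x(A_x\mathbf v)$, the regret is

$$R(T)=T\max_x\bar r(x,p)-\sum_{t=1}^T\mathbb E\,\bar r(x(t),p).$$

### 3.1. Assumptions

- **Independence.** The coordinates of $\mathbf v$ are independent. Their laws are otherwise arbitrary.
- **Rewards.** The rows of each $A_x$ have pairwise disjoint supports. Each $u_x$ takes values in $[-1,1]$ and is 1-Lipschitz in the $\ell_1$ norm.

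Taking $A_x$ to be the identity allows every such Lipschitz function of $\mathbf v$. A single row gives a utility of a weighted total, and several rows give functions of group totals.

We call $(A_x,M_x)_{x\in\mathcal X}$ the *structure*, and the nonzero rows of $A_x$ the *targets* of $x$. A structure is *nontrivial* if it has at least two actions and at least one target. Otherwise zero regret is attainable. The minimax regret of a structure is

$$R^*(T)=\sup_{(u_x)}\ \inf_{\text{algorithm}}\ \sup_{p\in\mathcal P}R(T).$$

The utilities in the outer supremum may depend on $T$.

Let $L_y$ be the row space of $M_y$. Independence is what makes it possible to combine observers: if all joint laws were allowed, a target lying in no single $L_y$ would force linear regret (Appendix C.4).

### 3.2. Three invariants

Write $\circ$ for the entrywise product and $b^k$ for the entrywise power. Let $a$ be a target with support $I$. The *patterns* of $a$ seen by $\sigma\subseteq\mathcal X$ are

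$$E_\sigma(a)=\{\varepsilon\in\{-1,0,1\}^I:\ a\circ\varepsilon\in L_y\text{ for some }y\in\sigma\},$$

where $a\circ\varepsilon$ is zero outside $I$. Let $\mathbf 1$ be the all-ones vector on $I$, and $|\varepsilon|$ the entrywise absolute value.

**Definition 3.1 (Resolving set).** The set $\sigma$ *resolves* $a$ if there are integers $k_\varepsilon$ and reals $c_\varepsilon$ with

$$\mathbf 1=\sum_{\varepsilon\in E_\sigma(a)}k_\varepsilon\,\varepsilon,\qquad \mathbf 1=\sum_{\varepsilon\in E_\sigma(a)}c_\varepsilon\,|\varepsilon|.\tag{1}$$

It is a *resolving set* if it resolves every target. In that case $\beta_\sigma$ is the maximum over targets of the least possible value of $\sum_\varepsilon(|k_\varepsilon|+|c_\varepsilon|)$. Note that $\beta_\sigma\ge2$.

The *fractional cover number* of a family $\mathcal H$ of nonempty subsets of $I$ is

$$\operatorname{cov}(\mathcal H)=\min\Big\{\sum_{i\in I}\alpha_i:\ \alpha\ge0,\ \sum_{i\in S}\alpha_i\ge1\text{ for all }S\in\mathcal H\Big\}.$$

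**Definition 3.2 (Cover index).** Suppose $\mathcal X$ is a resolving set. Take distinct actions $x,y$ and a target $a$ of $x$. Put $E_0=E_{\{x,y\}}(a)$ and $E=E_{\mathcal X}(a)$.

If $\mathbf 1$ is outside the real span of $E_0$, or outside the real span of $\{|\varepsilon|:\varepsilon\in E_0\}$, set $\tau(x,y,a)=1$.

Otherwise, call $\theta\in\mathbb R^I$ a *hidden phase* if $\langle\theta,\varepsilon\rangle\in\mathbb Z$ for all $\varepsilon\in E_0$ but $\langle\theta,\mathbf 1\rangle\notin\mathbb Z$. Set

$$\tau(x,y,a)=\min_{\text{hidden }\theta}\operatorname{cov}(\mathcal H_\theta),\qquad \mathcal H_\theta=\{\operatorname{supp}\varepsilon:\ \varepsilon\in E,\ \langle\theta,\varepsilon\rangle\notin\mathbb Z\},$$

with $\min\emptyset=\infty$. The *cover index* is $\tau=\min\{2,\min_{x,y,a}\tau(x,y,a)\}$.

By (1), each $\mathcal H_\theta$ is nonempty. Hence $\tau$ is a rational number in $[1,2]$.

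**Definition 3.3 (Blind orders).** Let $S_k=\operatorname{span}\{\xi^k:\xi\in\bigcup_yL_y\}$ and $K(a)=\{k\ge1:a^k\notin S_k\}$. The set $K$ of *blind orders* is the union of $K(a)$ over all targets. Put $\kappa=\min K$, with $\kappa=\infty$ and $1/\kappa=0$ if $K$ is empty.

If $\mathcal X$ is a resolving set, then $K=\emptyset$. To see this, multiply (1) entrywise by $a^k$, using the first identity for odd $k$ and the second for even $k$.

## 4. Learning Algorithm FCS

Our Fourier Confidence Set algorithm (FCS) fits characteristic functions. Write $\hat p(\xi)=\mathbb E_pe^{\mathrm i\langle\xi,\mathbf v\rangle}$, and define

$$d_y(p,q)=\sup_{\xi\in L_y,\ \|\xi\|_1\le\pi T}|\hat p(\xi)-\hat q(\xi)|,\qquad \delta(m)=8\sqrt{\frac{n\log T}{m}}.$$

The feedback of $y$ determines $\langle\xi,\mathbf v\rangle$ for every $\xi\in L_y$. A batch of $m$ plays of $y$ therefore determines $d_y(p_{\rm emp},q)$, where $p_{\rm emp}$ is the empirical law of the outcomes in the batch. We say that $q$ *fits* the batch if this distance is at most $\delta(m)$.

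**Algorithm 1 (FCS).** Input: $\sigma\subseteq\mathcal X$, a batch size $m$, and a mode.

1. Play each $y\in\sigma$ for $m$ steps. Let $\mathcal C_0$ consist of the $q\in\mathcal P$ that fit all these batches.
2. In *commit* mode, take any $q\in\mathcal C_0$ and play a maximizer of $\bar r(\cdot,q)$ until time $T$.
3. In *eliminate* mode, set $\mathcal X_1=\mathcal X$. For $j=1,2,\dots$:
   - Play each $y\in\mathcal X_j$ for $4^j$ steps.
   - Let $\mathcal C_j$ consist of the $q\in\mathcal C_0$ that fit these new batches.
   - Let $\mathcal X_{j+1}$ consist of the actions that maximize $\bar r(\cdot,q)$ over $\mathcal X_j$ for some $q\in\mathcal C_j$.

The algorithm stops at time $T$, and plays arbitrarily if a confidence set is empty. The two modes follow the standard explore-then-commit and successive elimination schemes (for the latter, see Even-Dar et al., 2006). The main work is to determine how well fitting controls the rewards.

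### 4.1. Results on Regret Bound

**Theorem 4.1 (Classification).** *Fix a nontrivial structure satisfying the assumptions of Section 3.1. For all sufficiently large $T$ the following hold, with positive constants depending only on the structure.*

*(a) If $\mathcal X$ is a resolving set, then*

$$c\,(T/\log T)^{\frac2{2+\tau}}\ \le\ R^*(T)\ \le\ C\,T^{\frac2{2+\tau}}(\log T)^{\frac\tau{2+\tau}}.$$

*(b) If $\mathcal X$ is not a resolving set, $K$ is finite and $1\notin K$, then*

$$R^*(T)=\Theta\big(T/(\log T)^{1-1/\kappa}\big).$$

*(c) If $K$ is infinite or $1\in K$, then $R^*(T)=\Theta(T)$.*

*FCS, with inputs chosen from the structure and $T$, attains the upper bounds.*

**Theorem 4.2 (All rates occur).** *Every rational exponent in $[1/2,2/3]$ occurs in case (a). Every $\kappa\in\{2,3,\dots,\infty\}$ occurs in case (b). Case (c) occurs even for structures with a global observer set.*

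**Theorem 4.3 (Large action spaces).** *Under the assumptions of Section 3.1, let $\sigma$ be a resolving set. Let $D$ be the largest sum of absolute entries of any $A_x$. For $T\ge2$, commit mode with a suitable $m$ satisfies*

$$R(T)=O\Big((\beta_\sigma DT)^{2/3}\big(|\sigma|\,n\log T\big)^{1/3}+|\sigma|\Big)$$

*with an absolute constant. It solves the offline problem $\max_x\bar r(x,q)$ at most once.*

A resolving set thus plays the role that the global observer set plays for mean-dependent rewards. The two notions differ even for 0/1 feedback matrices. For such matrices a global observer set gives $S_k=\mathbb R^n$ for all $k$, so the regret is either $\tilde O(T^{2/3})$ or exactly $\Theta(T/\log T)$. If in addition every $A_x$ is the identity, the first case holds exactly when each coordinate can be read from the feedback of some single action.

Case (b) also shows that finitely many blind orders above the first do not prevent learning. Bounded support forces the missing cumulants to be determined by the others, at a slower rate.

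## 5. Crowdsourcing Application

There are $N$ workers and $M\ge N$ tasks, with independent performances $v_{ij}\in[0,1]$. Fix $1\le s<N$. An action consists of a matching of all workers and a choice of $s$ of its pairs. The feedback is the total performance of those $s$ pairs. The reward is $u(\bar v)$, where $\bar v$ is the average performance of the whole matching. The utility $u$ is common to all actions, is 1-Lipschitz, and takes values in $[-1,1]$.

For linear $u$, the method of Lin et al. (2014) gives $\tilde O(T^{2/3})$ regret for every $s$. Capping the utility changes this.

**Theorem 5.1.** *(i) If $s$ divides $N$, then for every such $u$, FCS has regret*

$$O\Big((NT/s)^{2/3}\big((NM)^{s+1}\log T\big)^{1/3}+(NM)^s\Big).$$

*(ii) If $s$ does not divide $N$, then FCS has regret $O(T/\log T)$ for every such $u$. For the fixed utility $u(t)=\min\{t,1/2\}$ on $[0,1]$, every algorithm has worst-case regret $\Omega(T/(\log T)^{3/2})$. The constants in (ii) depend on $N$, $M$ and $s$.*

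For fixed $s$, the bound in (i) is polynomial in the instance size, although there are exponentially many matchings. With reports on two pairs at a time, ten workers admit $\tilde O(T^{2/3})$ regret. Eleven workers admit no bound $O(T^{1-c})$ with $c>0$.

## 6. Future Work

Finding a product law that fits the data is a nonconvex problem, and we do not give a polynomial-time method for it. Efficient fitting for matchings and paths is a natural next step. The logarithmic gap in Theorem 4.1(a) and the optimal dependence on $n$ also remain open. Finally, particular utilities can be easier than the worst case, and a classification for each fixed utility would refine ours.

## References

Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, Cs. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

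Chaudhuri, S. and Tewari, A. Phased exploration with greedy exploitation in stochastic combinatorial partial monitoring games. *NIPS*, 2016.

Chen, A., Cao, J., and Bu, T. Network tomography: Identifiability and Fourier domain estimation. arXiv:0712.3618, 2007.

Chen, W., Hu, W., Li, F., Li, J., Liu, Y., and Lu, P. Combinatorial multi-armed bandit with general reward functions. *NIPS*, 2016.

Di Gennaro, F., Eldowa, K., and Cesa-Bianchi, N. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

Foster, D. J., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

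Gassiat, É., Le Corff, S., and Lehéricy, L. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 2022.

Kagan, A., Linnik, Yu., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Kirschner, J., Lattimore, T., and Krause, A. Information directed sampling for linear partial monitoring. *COLT*, 2020.

Kirschner, J., Lattimore, T., and Krause, A. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 2023.

Kotlarski, I. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 1967.

Lattimore, T. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*, 2022.

Lattimore, T. and Szepesvári, Cs. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. *ALT*, 2019.

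Li, J. and Deshpande, A. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

Lin, T., Abrahao, B., Kleinberg, R., Lui, J. C. S., and Chen, W. Combinatorial partial monitoring game with linear feedback and its applications. *ICML*, 2014.

Piccolboni, A. and Schindelhauer, C. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.

Prokhorov, A. V. and Ushakov, N. G. On the problem of reconstructing a summands distribution by the distribution of their sum. *Theory of Probability and Its Applications*, 2002.

Székely, G. J. and Rao, C. R. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A*, 2000.

---

# Supplementary Material

Constants $c,C>0$ depend only on the structure and may change from line to line. For $z\in\mathbb C^I$ and a pattern $\varepsilon$, write

$$z^\varepsilon=\prod_{\varepsilon_i=1}z_i\prod_{\varepsilon_i=-1}\bar z_i.$$

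If $z_i=\hat p_i(\omega a_i)$, then independence gives $z^\varepsilon=\hat p(\omega\,a\circ\varepsilon)$.

## A. Preliminaries

Let $W_b(p,q)$ be the Wasserstein-1 distance between the laws of $\langle b,\mathbf v\rangle$ under $p$ and $q$.

**Lemma A.1.** *For $p,q\in\mathcal P$ and $b\ne0$,*

$$|\bar r(x,p)-\bar r(x,q)|\le\sum_{a\text{ target of }x}W_a(p,q),$$

$$W_b(p,q)\le\|b\|_1\Big(\sup_{\|\omega b\|_1\le\pi T}|\hat p(\omega b)-\hat q(\omega b)|+T^{-1/2}\Big).$$

*Proof.* The coordinates of $A_x\mathbf v$ are independent. Coupling each of them optimally gives the first inequality.

The range of $\langle b,\mathbf v\rangle$ is an interval of length $\ell=\|b\|_1$, which we translate to $[0,\ell]$. Expand a 1-Lipschitz function on it as $\sum_jf_j\cos(\pi js/\ell)$. Parseval's identity for its derivative gives $\sum_jj^2f_j^2\le2\ell^2/\pi^2$. By Cauchy–Schwarz, $\sum_{j\ge1}|f_j|\le\ell$ and $2\sum_{j>T}|f_j|\le\ell T^{-1/2}$. Integrating term by term gives the second inequality. ∎

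**Lemma A.2.** *For $T\ge2$, with probability at least $1-4T^{-3}$, the true law fits every completed batch.*

*Proof.* Each batch uses fresh outcomes. The set of frequencies defining $d_y$ has a $1/T$-net in $\ell_1$ of size at most $(1+2\pi T^2)^n\le T^{5n}$. Apply Hoeffding's inequality to real and imaginary parts. At each net point, the error exceeds $6\sqrt{n\log T/m}$ with probability at most $4T^{-9n}$.

Characteristic functions of laws on the cube are 1-Lipschitz in $\ell_1$. Leaving the net therefore adds at most $2/T\le2\sqrt{n\log T/m}$. Take a union bound over the net and over at most $T$ batches. ∎

The failure event contributes at most 2 to the regret.

Let $B$ be the set of nonzero rows of the matrices $M_y^\top M_y$. Each of these rows lies in its $L_y$, and

$$S_k=\operatorname{span}\{b^k:b\in B\}\quad\text{for all }k\ge1.\tag{2}$$

Indeed, let $w$ be orthogonal to every $b^k$, and let $\mathbf m_i$ be the columns of $M_y$. Then

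$$\Big\|\sum_iw_i\mathbf m_i^{\otimes k}\Big\|^2=\sum_{i,j}w_iw_j\langle\mathbf m_i,\mathbf m_j\rangle^k=0,$$

so $w\perp\xi^k$ for all $\xi\in L_y$.

Let $\mathcal Z$ be the ring of functions $k\mapsto\sum_jn_j\rho_j^k$, where the sum is finite, $n_j\in\mathbb Z$, and the $\rho_j>0$ are distinct. A nonzero element $\varphi$ is asymptotic to its term with the largest base. Hence representations are unique, $\mathcal Z$ is an integral domain, and $|\varphi(k)|\ge C^{-k}$ for large $k$.

For a parity $e\in\{0,1\}$ and a real $t\ne0$, let $t^{[e]}\in\mathcal Z$ be the function $k\mapsto(\operatorname{sgn}t)^e|t|^k$. Set $0^{[e]}=0$, and extend the notation entrywise to vectors. Then $t^{[e]}(k)=t^k$ whenever $k\ge1$ has parity $e$.

**Lemma A.3.** *For each target $a$ and parity $e$, one of the following holds.*

*(i) There are $\varphi\ne0$ and $\varphi_b$ in $\mathcal Z$ with $\varphi\,a^{[e]}=\sum_{b\in B}\varphi_b\,b^{[e]}$. Then $\varphi$ vanishes at all elements of $K(a)$ of parity $e$, and there are finitely many of them.*

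*(ii) There is $w\in\mathcal Z^n$ with $\langle w,b^{[e]}\rangle=0$ for all $b\in B$ and $\langle w,a^{[e]}\rangle\ne0$. Then $K(a)$ contains all large $k$ of parity $e$.*

*Proof.* Over the fraction field of $\mathcal Z$, either $a^{[e]}$ is in the span of the $b^{[e]}$, or a linear functional separates it from that span. Clear denominators, evaluate at $k$, and use (2). ∎

## B. Upper Bounds

### B.1. Resolved targets

**Lemma B.1.** *Let $\sigma$ be a resolving set and $a$ a target. If $|z_i|,|z_i'|\le1$ for all $i\in I$, then*

$$|z^{\mathbf 1}-z'^{\mathbf 1}|\le2\beta_\sigma\max_{\varepsilon\in E_\sigma(a)}|z^\varepsilon-z'^\varepsilon|.$$

*Proof.* Call the maximum $\delta$, and assume by symmetry that $\zeta:=|z^{\mathbf 1}|\ge|z'^{\mathbf 1}|$. If $\zeta\le2\delta$, the left side is at most $4\delta\le2\beta_\sigma\delta$.

Otherwise, since $|z^\varepsilon|\ge\zeta$, we can write $z'^\varepsilon/z^\varepsilon=e^{\lambda_\varepsilon}$ with $|\lambda_\varepsilon|\le2\delta/\zeta$. The patterns cover $I$, so all $z_i$ and $z_i'$ are nonzero. Apply the second identity in (1) to moduli and the first to arguments. This gives

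$$z'^{\mathbf 1}/z^{\mathbf 1}=e^\lambda,\qquad \lambda=\sum_\varepsilon c_\varepsilon\operatorname{Re}\lambda_\varepsilon+\mathrm i\sum_\varepsilon k_\varepsilon\operatorname{Im}\lambda_\varepsilon.$$

Integrality of $k_\varepsilon$ is needed here because arguments are defined only modulo $2\pi$. As $\operatorname{Re}\lambda\le0$, we have $|e^\lambda-1|\le|\lambda|\le2\beta_\sigma\delta/\zeta$. ∎

**Lemma B.2.** *Use the notation of Definition 3.2, and let $|z_i|,|z_i'|\le1$. Let $\delta_0$ and $\delta_1$ be the maxima of $|z^\varepsilon-z'^\varepsilon|$ over $E_0$ and $E$ respectively. Then*

$$|z^{\mathbf 1}-z'^{\mathbf 1}|\le C(\delta_0+\delta_1^\tau).$$

*Proof.* If either real span condition fails, then $\tau=1$ and Lemma B.1 applies. So assume both hold. Since the patterns are integer vectors, there is an integer $d\ge1$ such that $d\mathbf 1$ is an integer combination of $E_0$. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$.

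We claim that some $c_*>0$ has the following property. Suppose that

$$\|\langle\theta,\varepsilon\rangle\|_{\mathbb Z}\le c_*\text{ for all }\varepsilon\in E_0,\qquad \|\langle\theta,\mathbf 1\rangle\|_{\mathbb Z}\ge\frac1{2d}.\tag{3}$$

Then there is a hidden phase $\theta^*$ such that $\|\langle\theta,\varepsilon\rangle\|_{\mathbb Z}\ge c_*$ for every $\varepsilon\in E$ with $\langle\theta^*,\varepsilon\rangle\notin\mathbb Z$.

If the claim fails, take counterexamples with $c_*\to0$ and a subsequence converging in $(\mathbb R/\mathbb Z)^I$. Its limit is a hidden phase. Since $E$ is finite, this limit serves as $\theta^*$ for all late terms, which is a contradiction.

Now assume $\zeta:=|z^{\mathbf 1}|\ge|z'^{\mathbf 1}|$, and let $C_1$ be a large constant. If $\zeta\le C_1\delta_0$ we are done. Otherwise put $r=\delta_0/\zeta<1/C_1$. As in Lemma B.1, all coordinates are nonzero. Write $z_i'/z_i=e^{w_i+2\pi\mathrm i\theta_i}$. For $\varepsilon\in E_0$ we have

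$$|\langle w,|\varepsilon|\rangle|\le2r,\qquad \|\langle\theta,\varepsilon\rangle\|_{\mathbb Z}\le r.$$

Hence $|\langle w,\mathbf 1\rangle|\le Cr$, and $\langle\theta,\mathbf 1\rangle$ is within $Cr$ of a multiple of $1/d$. If that multiple is an integer, then $|z^{\mathbf 1}-z'^{\mathbf 1}|\le C\zeta r=C\delta_0$.

If it is not an integer, then (3) holds for large $C_1$. Take $\theta^*$ from the claim. For each pattern contributing to $\mathcal H_{\theta^*}$, the arguments of $z^\varepsilon$ and $z'^\varepsilon$ differ by at least $2\pi c_*$ modulo $2\pi$. Thus $\prod_{i\in S}|z_i|\le C\delta_1$ for all $S\in\mathcal H_{\theta^*}$.

By linear programming duality, there are weights $\mu_S\ge0$ with $\sum_{S\ni i}\mu_S\le1$ for each $i$ and total weight $\operatorname{cov}(\mathcal H_{\theta^*})\in[\tau,n]$. Since $|z_i|\le1$ and $\delta_1\le2$,

$$\zeta=\prod_i|z_i|\le\prod_S\Big(\prod_{i\in S}|z_i|\Big)^{\mu_S}\le C\delta_1^\tau.$$

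Finally, $|z^{\mathbf 1}-z'^{\mathbf 1}|\le2\zeta$. ∎

**Proof of Theorem 4.3.** Work on the event of Lemma A.2. Every $q\in\mathcal C_0$ has $d_y(p,q)\le2\delta(m)$ for all $y\in\sigma$. By Lemmas A.1 and B.1, each expected reward under $q$ is within $5\beta_\sigma D\delta(m)$ of its value under $p$. Therefore

$$R(T)\le2|\sigma|m+10\beta_\sigma DT\delta(m)+2.$$

This also holds if time runs out during exploration. Take $m=\lceil(\beta_\sigma DT/|\sigma|)^{2/3}(n\log T)^{1/3}\rceil$. ∎

**Proof of the upper bound in Theorem 4.1(a).** Use eliminate mode with $\sigma=\mathcal X$. On the event of Lemma A.2, an optimal action is never eliminated. In particular, no regret accrues once a single action remains.

If $|\mathcal X_j|\ge2$, each $x\in\mathcal X_j$ has a partner $y\ne x$ in $\mathcal X_j$. Lemmas A.1 and B.2 then give

$$|\bar r(x,p)-\bar r(x,q)|\le C\big(\delta(4^j)+\delta(m)^\tau\big)\qquad(x\in\mathcal X_j,\ q\in\mathcal C_j).$$

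Every action in $\mathcal X_{j+1}$ is suboptimal by at most twice this amount. Summing over the phases,

$$R(T)\le C\Big(m+\sqrt{T\log T}+T(\log T/m)^{\tau/2}\Big).$$

Take $m=\lceil T^{2/(2+\tau)}(\log T)^{\tau/(2+\tau)}\rceil$ and recall that $\tau\le2$. ∎

### B.2. Finitely many blind orders

**Lemma B.3.** *Suppose $K$ is finite and $1\notin K$. Let $p,q\in\mathcal P$ satisfy $W_b(p,q)\le\delta$ for all $b\in B$, with $\delta>0$ sufficiently small. Then every target $a$ satisfies*

$$W_a(p,q)\le C\big(\log(1/\delta)\big)^{-(1-1/\kappa)}.$$

*Proof.* For a vector $b$, let $F_b(z)=\mathbb E_pe^{z\langle b,\mathbf v\rangle}$ and $G_b(z)=\mathbb E_qe^{z\langle b,\mathbf v\rangle}$. Both are entire. On the real line they lie between $e^{-C|z|}$ and $e^{C|z|}$. On a small fixed disc about zero their real parts are at least $1/2$.

So $\ell_b=\log F_b-\log G_b$ is defined on the real line and on that disc. Write $\ell_i$ when $b$ is the $i$th unit vector. Independence gives $\ell_b(z)=\sum_i\ell_i(b_iz)$.

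For $b\in B$, the hypothesis gives $|F_b(z)-G_b(z)|\le C\delta e^{C|z|}$. Hence

$$|\ell_b(t)|\le C\delta e^{C|t|}\text{ for real }t,\qquad |\ell_b|\le C\delta\text{ on the disc}.\tag{4}$$

*Step 1: near zero.* Let $\lambda_k\in\mathbb R^n$ collect the $k$th Taylor coefficients of the $\ell_i$. Cauchy's estimate and (4) give $|\langle b^k,\lambda_k\rangle|\le\delta C^k$ for $b\in B$.

Alternative (i) of Lemma A.3 holds for both parities. So for large $k$, the vector $a^k$ is a combination of the $b^k$ with coefficients bounded by $C^k$. By (2), this extends to the finitely many remaining $k\notin K(a)$ after enlarging $C$. Define

$$P(z)=\sum_{k\in K(a)}\langle a^k,\lambda_k\rangle z^k,\qquad g=\ell_a-P.$$

The $k$th Taylor coefficient of $g$ is bounded by $\delta C^k$. Thus $|g|\le C\delta$ on a fixed interval about zero.

*Step 2: along the real line.* Let $\mathcal Z$ act on functions by dilation, so that $\sum_jn_j\rho_j^k$ sends $f(t)$ to $\sum_jn_jf(\rho_jt)$. Write $f^{(0)}$ and $f^{(1)}$ for the even and odd parts of $f$. Since $\ell_i(0)=0$, we have $\ell_b^{(e)}=\sum_ib_i^{[e]}\cdot\ell_i^{(e)}$.

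The element $\varphi$ of Lemma A.3 multiplies $t^k$ by $\varphi(k)$, so it annihilates $P^{(e)}$. Therefore

$$\varphi\cdot g^{(e)}=\sum_{b\in B}\varphi_b\cdot\ell_b^{(e)}.$$

Multiply this identity by a dilation so that the largest base of $\varphi$ is 1. Put $\mu(r)=\max_{|t|\le r}|g^{(e)}(t)|$. By (4), there is a fixed $\rho<1$ with

$$\mu(r)\le C\mu(\rho r)+C\delta e^{Cr}.$$

For $\Lambda\ge2$, iterating $O(\log\Lambda)$ times from $r=\Lambda$ reaches the interval of Step 1. Thus $|g|\le\delta e^{C\Lambda}$ on $[-\Lambda,\Lambda]$.

Set $\Lambda=c_1\log(1/\delta)$, with $c_1$ small enough that this bound is at most $\sqrt\delta$. Since $|\ell_a(t)|\le C|t|$, we get $|P|\le C\Lambda$ on $[-\Lambda,\Lambda]$. The degree of $P$ is bounded, so by equivalence of norms its coefficients satisfy

$$|P_k|\le C\Lambda^{1-k}.\tag{5}$$

*Step 3: to the imaginary axis.* Let $H=F_a-e^PG_a$. By (5), $|H|\le e^{C\Lambda}$ for $|z|\le2\Lambda$. On $[-\Lambda,\Lambda]$ we have $H=F_a(1-e^{-g})$, so $|H|\le\sqrt\delta\,e^{C\Lambda}$ there.

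In the domain $\{|z|<2\Lambda\}\setminus[-\Lambda,\Lambda]$, the harmonic measure of the slit is bounded below on $|z|\le\Lambda$ by an absolute constant. The two-constants theorem (the maximum principle for $\log|H|$) gives $|H|\le\delta^ce^{C\Lambda}$ on that disc. These constants do not depend on $c_1$. Decreasing $c_1$, we obtain

$$|H(z)|\le e^{-\Lambda}\qquad(|z|\le\Lambda).$$

*Step 4: smoothing.* Put $\Omega=\Lambda^{1-1/\kappa}$. Every exponent in $P$ is at least $\kappa$, so by (5) the polynomial $\zeta\mapsto P(\mathrm i\Omega\zeta)$ has bounded coefficients.

Fix a smooth even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $J_1$ and $J_2$ have Fourier transforms $\chi(\omega/\Omega)$ and $\chi(\omega/\Omega)e^{P(\mathrm i\omega)}$. Both kernels have integral 1. Three integrations by parts give $|J_j(s)|\le C\Omega(1+\Omega|s|)^{-3}$, and hence $\int|sJ_j(s)|\,ds\le C/\Omega$.

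Let $\nu_1,\nu_2$ be the laws of $\langle a,\mathbf v\rangle$ under $p,q$. It suffices to test them against 1-Lipschitz functions $f$ with $\|f\|_{L^1}\le C$. Replacing $\nu_j$ by $\nu_j*J_j$ changes the integral of $f$ by at most $C/\Omega$. The difference $\nu_1*J_1-\nu_2*J_2$ has transform $\chi(\omega/\Omega)H(\mathrm i\omega)$, so it is uniformly at most $C\Omega e^{-\Lambda}$. Hence $W_a(p,q)\le C/\Omega$. ∎

**Proof of the upper bound in Theorem 4.1(b).** Use commit mode with $\sigma=\mathcal X$ and $m=\lceil\sqrt T\rceil$. For large $T$, on the event of Lemma A.2, Lemma A.1 gives $W_b(p,q)\le T^{-1/5}$ for all $b\in B$ and $q\in\mathcal C_0$. Lemmas B.3 and A.1 then give

$$R(T)\le C\sqrt T+CT(\log T)^{-(1-1/\kappa)}.\qquad∎$$

## C. Lower Bounds

We translate the outcome space to $[-1/2,1/2]^n$. Let $\gamma$ be the centered Gaussian density with variance $1/\Lambda$. A quantity is *negligible* if it is $O(e^{-c\Lambda})$. We take $\Lambda=C_2\log T$, with $C_2$ so large that all negligible errors below are at most $T^{-3}$.

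### C.1. Reduction to testing

The *gap* of an action is its expected reward deficit relative to the best action.

**Lemma C.1.** *Let $T\ge8$, $\Delta>0$ and $0<\eta\le1$. Let $\mathcal Y_1,\mathcal Y_2\subseteq\mathcal X$ be disjoint. Suppose that:*

- *Under $p$, actions outside $\mathcal Y_1$ have gap at least $\Delta$, and actions in $\mathcal Y_2$ have gap at least $1/2$.*
- *Under $p'$, actions in $\mathcal Y_1$ have gap at least $\Delta$.*
- *The feedback laws of each $y$ under $p,p'$ are within total variation $T^{-3}$ of laws $Q_y,Q_y'$. The divergence $\mathrm{KL}(Q_y\|Q_y')$ is at most $\eta^2$ on $\mathcal Y_2$, and at most $1/(8T)$ elsewhere.*

*Then every algorithm has regret at least $\min\{\Delta T,\eta^{-2}\}/16$ under $p$ or $p'$.*

*Proof.* Replacing the feedback laws by $Q$ or $Q'$ changes the law of the history by at most $T^{-2}$ in total variation. Suppose the regret under $p$ is at most $\eta^{-2}/16$. Then the expected number of plays in $\mathcal Y_2$ under $Q$ is at most $\eta^{-2}/8+1/T$.

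By the chain rule, the divergence between the histories under $Q$ and $Q'$ is at most $3/8$. By Pinsker's inequality, the true histories are within total variation $\sqrt{3/16}+2T^{-2}<1/2$. Now consider the event that $\mathcal Y_1$ is played at least $T/2$ times. It costs at least $\Delta T/2$ under $p'$, and its complement costs at least $\Delta T/2$ under $p$. The two regrets therefore sum to at least $\Delta T/4$. ∎

When $Q_y=Q_y'$ for every $y$, we let $\eta\to0$ and obtain $\Delta T/16$.

We usually choose the utilities as follows. Let $a$ be a target of $x$, let $y\ne x$, and let $\Omega\ge2$. Give $x$ the reward $\Omega^{-1}\cos(\Omega\langle a,\mathbf v\rangle+\vartheta)$, with $\vartheta$ maximizing $\bar r(x,p)-\bar r(x,p')$. Give $y$ the constant reward midway between these two values. Give all other actions reward $-1$. The gap conditions of Lemma C.1 then hold with

$$\mathcal Y_1=\{x\},\qquad \mathcal Y_2=\mathcal X\setminus\{x,y\},\qquad \Delta=\frac{|\hat p(\Omega a)-\hat p'(\Omega a)|}{2\Omega}.\tag{6}$$

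### C.2. Modulated Gaussians

Fix a target $a$ and a constant $c_0>0$ with $(1+2c_0)^n\le3/2$. For $|z_i|\le c_0$, define

$$f_z(\mathbf v)=\prod_{i=1}^n\gamma(v_i)\prod_{i\in I}\Big(1+2\operatorname{Re}\big(z_ie^{\mathrm i\Lambda a_iv_i}\big)\Big)=\gamma^{\otimes n}(\mathbf v)\sum_{\varepsilon\in\{-1,0,1\}^I}z^\varepsilon e^{\mathrm i\Lambda\langle a\circ\varepsilon,\mathbf v\rangle}.$$

This function is nonnegative. Its integral differs negligibly from 1, and its mass outside the cube is negligible. Restricting it to the cube and normalizing gives a product law $p_z$, negligibly close to $f_z$ in $L^1$. All these errors are uniform in $z$. Also,

$$\hat p_z(-\Lambda a)=z^{\mathbf 1}+\text{negligible}.\tag{7}$$

Orthogonal components of an isotropic Gaussian are independent. So the orthogonal projection of $f_z$ onto a subspace $L$ has density

$$\gamma_L(t)\sum_\varepsilon z^\varepsilon e^{\mathrm i\Lambda\langle a\circ\varepsilon,t\rangle}\exp\Big(-\tfrac\Lambda2\operatorname{dist}(a\circ\varepsilon,L)^2\Big),\tag{8}$$

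where $\gamma_L$ is the projected Gaussian density.

The feedback of $y$ is equivalent to the projection onto $L_y$. Discard the negligible terms of (8), those with $a\circ\varepsilon\notin L_y$, and normalize. Call the resulting law $Q_{y,z}$. The retained sum is real and lies in $[1/2,3/2]$. Bounding KL by the $\chi^2$ divergence therefore gives

$$\mathrm{KL}(Q_{y,z}\|Q_{y,z'})\le C\max_{\varepsilon\in E_{\{y\}}(a)}|z^\varepsilon-z'^\varepsilon|^2.\tag{9}$$

**Proof of the lower bound in Theorem 4.1(a).** First let $\tau<2$, attained at $(x,y,a)$. For small $\eta$ we construct $z,z'$ with

$$z^\varepsilon=z'^\varepsilon\text{ on }E_0,\qquad |z^\varepsilon-z'^\varepsilon|\le C\eta\text{ on }E,\qquad |z^{\mathbf 1}-z'^{\mathbf 1}|\ge c\eta^\tau.$$

There are three cases, and $\tau=1$ in the first two.

1. If $\mathbf 1\notin\operatorname{span}E_0$, choose $w\perp E_0$ with $\langle w,\mathbf 1\rangle\ne0$. Take $z_i=c_0$ and $z_i'=z_ie^{\mathrm i\eta w_i}$.
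2. If $\mathbf 1\notin\operatorname{span}\{|\varepsilon|:\varepsilon\in E_0\}$, choose $w$ orthogonal to that span with $\langle w,\mathbf 1\rangle\ne0$. Take $z_i=c_0/2$ and $z_i'=z_ie^{\eta w_i}$.
3. Otherwise, choose a minimizing hidden phase $\theta$ and an optimal fractional cover $\alpha$ of $\mathcal H_\theta$. Take $z_i=c_0\eta^{\alpha_i}$ and $z_i'=z_ie^{2\pi\mathrm i\theta_i}$. If $\varepsilon\in E$ has $z^\varepsilon\ne z'^\varepsilon$, then its support is in $\mathcal H_\theta$, so both values have modulus at most $\eta$.

By (6) with $\Omega=\Lambda$, together with (7), (9) and Lemma C.1,

$$R^*(T)\ge c\min\{T\eta^\tau/\log T,\ \eta^{-2}\}$$

for $\eta=(\log T/T)^{1/(2+\tau)}$. This is the claimed bound.

If $\tau=2$, choose a target $a$ and an index $i$ with $a_i\ne0$. Under $p$ and $p'$, let $v_i\in\{\pm1/2\}$ equal $1/2$ with probabilities $1/2+c/\sqrt T$ and $1/2-c/\sqrt T$. Keep the other coordinates constant. For small $c$, all feedback divergences are at most $1/(8T)$. Choose a fixed $\Omega\ge2$ such that $\Omega a_i$ is an odd multiple of $\pi$. Then (6) and Lemma C.1 give $R^*(T)\ge c\sqrt T$. ∎

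**Proof of the lower bound in Theorem 4.1(b) for $\kappa=\infty$.** Take an unresolved target $a$, and put $E=E_{\mathcal X}(a)$.

Suppose $\mathbf 1$ is not an integer combination of $E$. Characters separate the points of the quotient of $\mathbb Z^I$ by the subgroup generated by $E$. So some $\theta$ has $\langle\theta,\varepsilon\rangle\in\mathbb Z$ on $E$ and $\langle\theta,\mathbf 1\rangle\notin\mathbb Z$. Take $z_i=c_0$ and $z_i'=c_0e^{2\pi\mathrm i\theta_i}$.

Otherwise the second identity in (1) has no solution. Use case 2 above, with $E$ in place of $E_0$ and a fixed small $\eta$.

In both cases $Q_{y,z}=Q_{y,z'}$ for every $y$, while $|z^{\mathbf 1}-z'^{\mathbf 1}|\ge c$. Equations (6) and (7) and Lemma C.1 give $R^*(T)\ge cT/\log T$. ∎

### C.3. Changing a single cumulant

Let $2\le\kappa<\infty$. Set $\Phi(\zeta)=-\zeta^\kappa$ for even $\kappa$, and $\Phi(\zeta)=\mathrm i\zeta^\kappa$ for odd $\kappa$. For $\lambda\ge0$, let $\mathsf S_\lambda$ multiply the Fourier transform $\hat f(\xi)=\int e^{\mathrm i\xi s}f(s)\,ds$ by $\exp(\lambda\Lambda\Phi(\xi/\Lambda))$.

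This multiplier has modulus at most 1. The operator preserves integrals and maps real functions to real functions. It need not preserve positivity, and the next two lemmas deal with this.

**Lemma C.2.** *There is $\lambda_0>0$ such that the following hold for $0\le\lambda\le\lambda_0$ and $|\omega|\le C\Lambda^{1-1/\kappa}$. The function $h_\omega=\mathsf S_\lambda(e^{\mathrm i\omega\cdot}\gamma)$ has negligible $L^1$ norm outside $[-1/8,1/8]$. The negative part of $h_0$ has negligible $L^1$ norm.*

*Proof.* Fourier inversion gives

$$h_\omega(s)=\frac\Lambda{2\pi}\int_{\mathbb R}e^{\Lambda\Psi(\zeta)}d\zeta,\qquad \Psi(\zeta)=-\tfrac12(\zeta+\omega/\Lambda)^2+\lambda\Phi(\zeta)-\mathrm is\zeta.$$

Take $|t|\le1/4$ with $st\ge0$. Replace the segment $[-1,1]$ by the other three sides of the rectangle with corners $\pm1$ and $\pm1-\mathrm it$. Throughout this rectangle,

$$\operatorname{Re}\Psi(\alpha-\mathrm it')\le-\tfrac12(\alpha+\omega/\Lambda)^2+\tfrac12t'^2-st'+2^\kappa\lambda.$$

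Since $\omega/\Lambda\to0$, the vertical sides contribute negligibly when $\lambda_0$ is small. So do the real half-lines, on which $\operatorname{Re}\Phi\le0$.

For $|s|\ge1/8$, choose $t=\operatorname{sgn}(s)/8$. On the horizontal side, $\operatorname{Re}\Psi\le-1/128+2^\kappa\lambda$, which is negative for small $\lambda_0$. So $h_\omega(s)$ is negligible, uniformly in such $s$. We also have $|h_\omega(s)|\le\|\hat h_\omega''\|_{L^1}/s^2\le\Lambda^C/s^2$. Integrating the smaller of the two bounds proves the first assertion.

Now let $\omega=0$ and $|s|\le1/8$. The function $\Psi(-\mathrm it)=t^2/2-st\pm\lambda t^\kappa$ is real. If $\lambda\kappa\le1/2$, it has a critical point $t$ with $|t|\le1/4$ and $st\ge0$. Use this $t$ in the contour.

For small $\lambda_0$ we have $|\Psi''+1|\le1/2$ on the rectangle. Moreover $\Psi''(-\mathrm it)$ is real and $\Psi'''$ is bounded. Hence

$$\operatorname{Re}\Psi(\alpha-\mathrm it)\le\Psi(-\mathrm it)-\alpha^2/4.$$

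Substitute $\alpha=\alpha'/\sqrt\Lambda$ and apply dominated convergence. The horizontal integral equals

$$e^{\Lambda\Psi(-\mathrm it)}\Lambda^{-1/2}\Big(\sqrt{2\pi/|\Psi''(-\mathrm it)|}+o(1)\Big),$$

uniformly in $s$. Its real part is positive for large $\Lambda$. So the real function $h_0$ is bounded below on $[-1/8,1/8]$ by minus a negligible quantity. Together with the first assertion, this proves the second. ∎

Let $U$ be the uniform density on $[-3/8,3/8]$, and let $V(s)=(1-8|s|)_+$. Then $\hat V\ge0$, $\hat V(0)=1/8$ and $\frac1{2\pi}\int\hat V=1$. Define

$$g_\omega(s)=\frac{(\gamma*U)(s)+\cos(\omega s)\,(\gamma*V)(s)}{Z_\omega},\qquad Z_\omega=1+\hat\gamma(\omega)\hat V(\omega)\in[1,9/8].$$

This function has integral 1. As $|\omega|\to\infty$ we have $\hat g_\omega(\omega)\to\hat V(0)/2=1/16$, uniformly in $\Lambda$.

**Lemma C.3.** *Under the conditions of Lemma C.2, $\mathsf S_\lambda g_\omega$ is negligibly close in $L^1$ to a probability density on $[-1/2,1/2]$.*

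*Proof.* We have

$$Z_\omega\,\mathsf S_\lambda g_\omega=h_0*U+\operatorname{Re}\big[h_\omega*(e^{\mathrm i\omega\cdot}V)\big].$$

By Lemma C.2, the first term has negligible negative part and negligible mass outside $[-1/2,1/2]$. On $[-1/4,1/4]$ it equals $4/3$ up to a negligible error.

The second term has negligible $L^1$ norm outside $[-1/4,1/4]$. Since $|\hat h_\omega|\le1$, its absolute value is everywhere at most $\frac1{2\pi}\int\hat V=1$.

The sum is therefore positive on $[-1/4,1/4]$ and has negligible negative part elsewhere. Take its positive part, restrict to $[-1/2,1/2]$, and normalize. ∎

**Proof of the lower bound in Theorem 4.1(b) for $\kappa<\infty$.** Choose a target $a$ and a vector $w\perp S_\kappa$ with $0<|\langle w,a^\kappa\rangle|\le1$ and $\|w\|_\infty\le\lambda_0$. Let $w_i^\pm$ be the positive and negative parts of $w_i$. Put $\Omega=\Lambda^{1-1/\kappa}$ and

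$$f=\bigotimes_i\mathsf S_{w_i^+}g_{\Omega a_i},\qquad f'=\bigotimes_i\mathsf S_{w_i^-}g_{\Omega a_i}.$$

By Lemma C.3, these are negligibly close to product laws $p$ and $p'$ on the cube. Their transforms satisfy

$$\hat f(\xi)=\hat f'(\xi)\exp\big(\Phi(1)\Lambda^{1-\kappa}\langle w,\xi^\kappa\rangle\big).$$

They agree on every $L_y$, so $f$ and $f'$ have the same image under every $M_y$. The feedback laws under $p$ and $p'$ are thus negligibly close, and we may take $Q_y=Q_y'$.

At $\xi=\Omega a$, the exponential factor is the constant $\exp(\Phi(1)\langle w,a^\kappa\rangle)\ne1$. Also $|\hat f'(\Omega a)|\ge c$. Indeed, each multiplier is a nonzero constant there, and each $\hat g_{\Omega a_i}(\Omega a_i)$ either equals 1 or tends to $1/16$. Hence $\Delta\ge c/\Omega$ in (6), and Lemma C.1 gives $R^*(T)\ge cT/(\log T)^{1-1/\kappa}$. ∎

### C.4. Linear regret

**Proof of Theorem 4.1(c).** The upper bound $2T$ is trivial. For the lower bound, it suffices to find fixed $p,p'$ with identical feedback laws but different laws of some target $\langle a,\mathbf v\rangle$. The two characteristic functions of that target are analytic, so they differ at some $\Omega\ge2$. Then (6) gives a constant $\Delta$.

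If $1\in K(a)$, use point masses at $0$ and at a small $w\perp S_1$ with $\langle w,a\rangle\ne0$.

If $K(a)$ is infinite, take $e$ and $w\in\mathcal Z^n$ from Lemma A.3(ii). For $e=0$, let $Y$ be a uniform random sign and $Y'=0$. For $e=1$, let $Y$ be Bernoulli$(1/3)$ and $Y'=-Y$. Let $d_k$ be the difference of the $k$th cumulants of $Y$ and $Y'$. It vanishes unless $k$ has parity $e$. It is nonzero for infinitely many $k$, because the difference of the cumulant generating functions grows at most linearly on $\mathbb R$ and is not linear.

Build $v_i$ and $v_i'$ as sums of independent variables, using the terms $n_j\rho_j^k$ of $w_i$. If $n_j>0$, add $n_j$ copies of $\rho_jY$ to $v_i$ and $n_j$ copies of $\rho_jY'$ to $v_i'$. If $n_j<0$, add $|n_j|$ copies with $Y$ and $Y'$ exchanged.

The $k$th cumulants of $\langle\xi,\mathbf v\rangle$ and $\langle\xi,\mathbf v'\rangle$ then differ by $d_k\langle w(k),\xi^k\rangle$. By (2), this vanishes for every $k$ when $\xi\in L_y$. It is nonzero for some $k$ when $\xi=a$. Bounded laws are determined by their cumulants, so the feedback laws agree by the Cramér–Wold theorem, while the target laws differ. A common rescaling puts both vectors in the cube. ∎

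**Dependent outcomes.** We verify the remark in Section 3.1 with the classical switching construction of discrete tomography. Suppose the target $a$ lies in no $L_y$. Choose small vectors $h_y\in\ker M_y$ with $\langle a,h_y\rangle>0$. Let $p$ and $p'$ be the laws of $\sum_{y\in J}h_y$, for a uniformly random $J\subseteq\mathcal X$ of even and odd size respectively.

Toggling $y$ in $J$ shows that the two feedback laws of $y$ agree. The value $\langle a,\mathbf v\rangle=0$ occurs only under $p$. Neither Lemma C.1 nor (6) uses independence, so the regret is linear.

## D. Examples and the Application

**Proof of Theorem 4.2.** Full information gives $\tau=2$. Two actions without feedback, one of which has a target, together with a third action revealing $\mathbf v$, give $\tau=1$.

Write any rational number in $(1,2)$ as $n/s$, scaling so that $n/2<s-1$. Let $x$ have the single target $\mathbf 1\in\mathbb R^n$, and let $L_x=\{\xi:\sum_i\xi_i=0\}$. For each $S\subseteq[n]$ of size $s-1$ or $s$, add an action $y_S$ with no target and with feedback $\sum_{i\in S}v_i$.

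The patterns of $x$ generate all integer vectors with coordinate sum zero, and the span of their absolute values contains $\mathbf 1$. The nonzero patterns of $y_S$ are $\pm\mathbf 1_S$. Since $s$ and $s-1$ are coprime, all patterns together generate $\mathbb Z^n$. So $\mathcal X$ is a resolving set.

For the pair $(x,y_S)$, both real span conditions hold. Modulo $\mathbb Z^n$, the hidden phases are the vectors $(j/|S|)\mathbf 1$ with $j\in\mathbb Z$ and $jn/|S|\notin\mathbb Z$. They exist because $n/2<|S|<n$. For each of them, $\mathcal H_\theta$ consists of all sets of the other size $s'\in\{s-1,s\}\setminus\{|S|\}$. This family has cover number $n/s'$. Minimizing over $S$ gives $\tau=n/s$. Hence $2/(2+\tau)$ takes every rational value in $[1/2,2/3]$.

For case (b), use three actions with feedback rows

$$(1,0,1),\qquad(0,1,1),\qquad(1,1,2^{1/\kappa}),$$

and the single target $(1,0,0)$. This target has no nonzero pattern, so it is unresolved. The matrix of entrywise $k$th powers has determinant $2^{k/\kappa}-2$, which vanishes only at $k=\kappa$. There its kernel contains $(1,1,-1)$, which is not orthogonal to the target. So $K=\{\kappa\}$, or $K=\emptyset$ when $\kappa=\infty$.

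Finally, two actions with rows $(1,1)$ and $(1,-1)$ form a global observer set. For the target $(1,0)$, every even order is blind. ∎

**Proof of Theorem 5.1.** Each target is the indicator of a matching divided by $N$, so $D=1$. Its nonzero patterns are $\pm\mathbf 1_S$ for the $s$-subsets $S$ of that matching.

(i) For each matching with $s$ edges, put into $\sigma$ one action that reports it. Then $|\sigma|\le(NM)^s$. Partitioning a full matching into $N/s$ blocks solves (1), with $\beta_\sigma\le2N/s$. Apply Theorem 4.3 with $n=NM$.

(ii) Every pattern has coordinate sum divisible by $s$, so no target is resolved. The indicator of a matching is a multiple of the sum of the indicators of its $s$-subsets. Entrywise powers fix indicators, so $K=\emptyset$. Theorem 4.1(b) gives the upper bound.

For the lower bound, apply the construction of Appendix C.2 with $a$ equal to the indicator of one matching. Take $z_i=c_0e^{\mathrm i\alpha}$ and $z_i'=z_ie^{2\pi\mathrm i/s}$, with $\alpha$ chosen below. Then $Q_{y,z}=Q_{y,z'}$ for every action $y$.

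Let $\Gamma$ be the centered Gaussian density with variance $N/\Lambda$. Apply (8) to the line spanned by the indicator of a matching. Every other matching has an edge outside the chosen one, so its centered total has density $\Gamma$ up to a negligible error. The centered total of the chosen matching has density

$$\Gamma(t)\big(1+2\operatorname{Re}(z^{\mathbf 1}e^{\mathrm i\Lambda t})\big)$$

up to a negligible error. The reward at centered total $t$ is $1/2+\min\{t,0\}/N$, and the Gaussian tails beyond $|t|=N/2$ contribute negligibly. So the advantage of the chosen matching over each other matching is

$$\frac2N\operatorname{Re}(z^{\mathbf 1}J)+\text{negligible},\qquad J=\int\min\{t,0\}\,e^{\mathrm i\Lambda t}\,\Gamma(t)\,dt.$$

Using symmetry and $|t|=\frac1\pi\int_{\mathbb R}(1-\cos\omega t)\,\omega^{-2}d\omega$, we obtain

$$\operatorname{Re}J=\frac1{4\pi}\int_{\mathbb R}\frac{\hat\Gamma(\Lambda+\omega)+\hat\Gamma(\Lambda-\omega)-2\hat\Gamma(\Lambda)}{\omega^2}\,d\omega,\qquad \hat\Gamma(\xi)=e^{-N\xi^2/(2\Lambda)}.$$

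For large $\Lambda$, the function $\hat\Gamma$ is convex on $[\Lambda/2,\infty)$. So the integrand is nonnegative for $|\omega|\le\Lambda/2$. Outside that interval its negative part has negligible integral. The range $|\omega-\Lambda|\le\sqrt\Lambda$ contributes at least $c\Lambda^{-3/2}$. Hence $|J|\ge c\Lambda^{-3/2}$.

Since $s$ does not divide $N$, we have $z'^{\mathbf 1}/z^{\mathbf 1}=e^{\mathrm i\vartheta}$ for a fixed $\vartheta\in(0,2\pi)$. Choose $\alpha$ so that $z^{\mathbf 1}J$ has argument $(\pi-\vartheta)/2$. Then

$$\operatorname{Re}(z^{\mathbf 1}J)=-\operatorname{Re}(z'^{\mathbf 1}J)=c_0^N|J|\sin(\vartheta/2).$$

The chosen matching therefore beats all others by $c\Lambda^{-3/2}$ under $p_z$, and loses to them by $c\Lambda^{-3/2}$ under $p_{z'}$. Apply Lemma C.1 with $\mathcal Y_1$ the set of actions using this matching and $\mathcal Y_2=\emptyset$. The regret is at least $cT/(\log T)^{3/2}$. ∎
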